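\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{$\blacksquare$\vskip\belowdisplayskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Reconstruction on Trees:\\ The Sufficiency Threshold for Distance Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $\ell$ independent samples from the $N$ leaves of a $k$-state Markov chain on a tree, where neither the tree nor the transition matrices are known. Distance methods in phylogenetics discard the resulting $N\times\ell$ alignment and keep only pairwise comparisons of its rows. We find the order of the sequence length at which this starts to cost information. If the leaf edges are noisy and $\ell\le cN\ln N$, the whole alignment can be recovered with high probability, up to the order of its sites, from the Hamming distances and letter counts of the sequences. This remains true when each of these numbers is blurred by independent noise of size $N^{1/2-\varepsilon}$. Every method, maximum likelihood included, can then be simulated by a distance method. If instead $\ell/(N\ln N)\to\infty$, there are models that the alignment tells apart and no distance method does. For exact distances and $\ell\le c\sqrt N$ the simulation takes polynomial time, which gives efficient distance methods that use $O(\ln N)$ sites beyond the Kesten-Stigum bound.
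\end{abstract}

\section{Introduction}

The model and the theorems come first. Earlier work and the consequences for phylogenetics follow.

\paragraph{Basic setup.}
Fix $k\ge2$ and $\eta\in(0,1/k)$, and write $[k]=\{1,\ldots,k\}$. A \emph{model} consists of a rooted tree with leaf set $[N]$ in which each internal vertex has at least two children, a root distribution on $[k]$, and a $k\times k$ stochastic matrix $M^e$ on each edge $e$. We assume only that $M^e$ has all entries at least $\eta$ when $e$ ends at a leaf. Let $(\xi_v)$ be the associated Markov chain on the tree. The model is \emph{symmetric} if the root is uniform and $M^e_{ij}=\theta_e\mathbf 1\{i=j\}+(1-\theta_e)/k$.

Taking $\ell$ independent samples of the leaf states gives an $N\times\ell$ array $X$, the \emph{alignment}. Its rows $X_1,\ldots,X_N\in[k]^\ell$ are the sequences, and its columns are the \emph{sites}.

\paragraph{Distance methods.}
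Let $F(X)$ be the collection of all pairwise tables
\[
F^{ab}_{ii'}=|\{j\in[\ell]:\ X_{aj}=i,\ X_{bj}=i'\}|,\qquad a,b\in[N],\quad i,i'\in[k].
\]
As in \cite{Roc09}, a \emph{distance method} is a procedure that sees the data only through $F(X)$. Our positive results use less. Append the $k$ constant rows $X_{N+i}=(i,\ldots,i)$, let $d$ be Hamming distance, and put
\[
D(X)=\big(d(X_a,X_b)\big)_{1\le a<b\le N+k}.
\]
So $D(X)$ lists the distances between the sequences and their letter counts. An \emph{isometry} of $[k]^\ell$ is a map $(gx)_i=g_i(x_{j(i)})$, where $j$ permutes the sites and each $g_i$ permutes the letters. Let
\[
\dist(X,X')=\min_g\sum_{a=1}^{N+k}d(gX_a,X'_a).
\]
Because of the constant rows, this vanishes exactly when $X$ and $X'$ differ only in the order of their sites.

\paragraph{Main results.}
The first theorem says that $D$ can be inverted stably on one set that is typical for all models at once. The norm is Euclidean.

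\begin{theorem}[Stable Inversion]\label{thm:main}
For $\varepsilon\in(0,1/2)$ there is $c=c(k,\eta,\varepsilon)>0$ such that the following holds for $N$ large and $\ell\le cN\ln N$. There is a set $\G$ of alignments such that $\P[X\in\G]\ge1-e^{-N^c}$ under every model, and
\[
\|D(X)-D(X')\|^2\ \ge\ N^{1-\varepsilon}\,\dist(X,X')\qquad\text{for all }X,X'\in\G.
\]
\end{theorem}

\begin{corollary}[Sufficiency]\label{cor:main}
In the same setting, suppose we observe $D(X)+W$. Assume that the entries of $W$ are independent of each other and of $X$, and that $\E e^{\zeta W_{ab}}\le e^{\zeta^2\Delta^2/2}$ for all real $\zeta$, with $\Delta=N^{1/2-\varepsilon}$. Under every model, with probability at least $1-2e^{-N^c}$, the least-squares fit in $\G$ equals $X$ up to the order of the sites. Hence any procedure that uses $X$ can be simulated from $D(X)+W$ to within $2e^{-N^c}$ in total variation, without knowing the model.
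\end{corollary}

Changing one letter changes $D$ by a vector of squared norm at most $N+k$, so the exponents $1$ and $1/2$ cannot be increased. For $\ell\ll N^{1-2\varepsilon}$ the permitted noise is far larger than the sampling error $\sqrt\ell$ of a distance.

The order $N\ln N$ is also optimal. Beyond it, information about the model itself is lost, even if all pairwise tables are known exactly.

\begin{theorem}[Insufficiency]\label{thm:loss}
Fix $0<\theta_-\le\theta_+<1$. Let $N\to\infty$ and $\ell/(N\ln N)\to\infty$. For each $N$ take any symmetric model on a binary tree with all $\theta_e\in[\theta_-,\theta_+]$. There is a second model on the same unrooted tree, with $\eta=(1-\theta_+)/(2k)$, such that the total variation distance between the two laws of $X$ tends to $1$, while that between the two laws of $F(X)$ tends to $0$.
\end{theorem}

For shorter sequences the inversion is efficient.

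\begin{theorem}[Polynomial Time]\label{thm:poly}
If $\ell\le\eta\sqrt N/(2k)$, a polynomial-time algorithm recovers $X$ from $D(X)$, up to the order of the sites, with probability at least $1-e^{-\eta^2N/8}$ under every model.
\end{theorem}

\begin{corollary}\label{cor:ks}
Let $1/2<\theta_-<\theta_+<1$ and let $k$ be large enough. For symmetric models on complete binary trees with all $\theta_e\in(\theta_-,\theta_+)$, a polynomial-time distance method finds the unrooted leaf-labelled tree from $O(\ln N)$ sites with probability tending to $1$.
\end{corollary}

We do not determine the constant in front of $N\ln N$, and we give no efficient algorithm for the least-squares fit. The loss in Theorem~\ref{thm:loss} concerns the transition matrices rather than the topology.

\paragraph{Related results.}
Steel, Hendy and Penny \cite{SHP88} pointed out that many different alignments can have the same distances. Pairwise marginals may also fail to identify the transition matrices \cite{Cha96} or, under rate variation, the tree \cite{Ste09}. These last two results concern the expectation of $F(X)$ and do not imply Theorem~\ref{thm:loss}. Indeed, by Corollary~\ref{cor:main}, for $\ell\le cN\ln N$ the observed tables separate two models with equal pairwise marginals as well as the alignment does.

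For $k=2$, inverting $D$ amounts to recovering a sign matrix from its Gram matrix. Kueng and Tropp \cite{KT19} do this in polynomial time under the Schur independence condition of Laurent and Poljak \cite{LP96}, which forces $\ell=O(\sqrt N)$. See also \cite{Luh26}. Theorem~\ref{thm:poly} adapts their idea to $k$ letters and dependent rows. Chen et al.~\cite{CSTZ21} factor Gram matrices of random matrices with sparse rows. These methods need linearly independent columns, which are not available once $\ell>N$. Aaronson and Nguyen \cite{AN14} show that an orthogonal map preserving an inverse-polynomial fraction of the cube is close to a signed permutation. Proposition~\ref{prop} below is a statement of that kind for nonlinear relations on sets of exponentially small measure. The factor $\ln N$ has the same origin as in the coin-weighing problem of Erd\H os and R\'enyi \cite{ER63}.

\paragraph{Motivation.}
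Distance methods are fast and widely used, and it is an old question what they give up in return \cite{SHP88,Fel04}. If distances are treated as an oracle with worst-case errors, polynomially many sites are needed \cite{KZZ03}. Roch \cite{Roc09,Roc10} observed that the empirical covariance of two \emph{linear} estimators of ancestral states is a function of $F(X)$. Using the exponential moment bounds of Peres and Roch \cite{PR11}, he obtained a distance method that needs $O(\ln N)$ sites for discretized branch lengths in the Kesten-Stigum phase. For symmetric models on binary trees this phase is $2\theta_e^2>1$. He also raised the possibility that distance methods have optimal sequence-length requirements \cite{Roc09}.

The bounds of \cite{PR11} fail when $2\theta_e^2<1$. For large $k$, Mossel, Roch and Sly \cite{MRS11} nevertheless reconstruct the tree from $O(\ln N)$ sites in part of that range, using nonlinear estimators applied site by site. The starting point of this paper is the question of whether such estimators, like linear ones, can be evaluated from pairwise comparisons. They all can, up to $\ell$ of order $N\ln N$. In that range, distance methods therefore match every sequence-length bound achieved by any method.

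\paragraph{Organization.} Section~\ref{sec:proof} contains all the proofs.

\section{Proof}\label{sec:proof}

The plan for Theorem~\ref{thm:main} is as follows. Suppose that $X$ and $X'$ have nearly the same distances. Use a few rows as landmarks, and relate $x$ to $x'$ if their distances to corresponding landmarks nearly agree. Distances add over sites, so this relation nearly preserves recombination. We show that it must then be close to an isometry. Each application of this fact halves the discrepancy between most rows of $X$ and $X'$, and linear algebra finishes the argument.

The letter $C$ denotes constants that depend on the fixed parameters but never on $c$. A product measure on $[k]^\ell$ is \emph{smooth} if each factor gives mass at least $\eta$ to each letter. Under every model, \emph{the law of a row given any set of other rows is smooth}. To see this, condition also on the states at the parent of the leaf, and use the independence of the sites.

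We identify $x\in[k]^\ell$ with its indicator vector in $\{0,1\}^{\ell\times k}$, so that $d(x,y)=\ell-\langle x,y\rangle$. The equation $x^1+x^2=x^3+x^4$ then says that the second pair is a recombination of the first. A \emph{move} is a vector $v\in\{-2,\ldots,2\}^{\ell\times k}$ whose entries sum to zero at each site, and $|v|$ is the number of sites where it is nonzero. There are at most $(1+5^k\ell)^h$ moves with $|v|\le h$. Unless stated otherwise, ``rows'' means the first $N$ rows.

\subsection{Few sites}

A function on $[k]^\ell$ is \emph{quadratic} if it is a sum of functions of at most two sites each. A set $R$ of rows is \emph{generic} on a set $J$ of sites if no nonzero quadratic function of the sites in $J$ vanishes at all $X_a$, $a\in R$.

\begin{lemma}\label{lem:generic}
If $k^2|J|^2\le\eta^2|R|/2$, then $R$ is generic on $J$ with probability at least $1-e^{-\eta^2|R|/8}$.
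\end{lemma}
\begin{proof}
Expand a nonzero quadratic function in products of the indicators $\mathbf 1\{x_j=i\}$, $i\ne k$, and take a maximal set of sites that occurs in a term. However the other sites are fixed, the function remains nonzero on these (at most two) sites. So it is nonzero with probability at least $\eta^2$ under any smooth measure. Now reveal the rows in turn. The quadratic functions that vanish so far form a space of dimension at most $k^2|J|^2$. While it is nontrivial, each row lowers its dimension with conditional probability at least $\eta^2$. Apply Chernoff's bound.
\end{proof}

\begin{lemma}\label{lem:schur}
Suppose $R$ is generic on $J$, and restrict $X$ to $R\times J$. Any array of the same size with the same distances between rows is the image of $X$ under an isometry. Such an array can be computed from the distances in polynomial time.
\end{lemma}
\begin{proof}
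The distances give the Gram matrix $(\langle X_a,X_b\rangle)$, hence its column space $V\subseteq\mathbb R^R$. We have $V=\sum_jV_j$, where $V_j$ consists of the functions of site $j$ evaluated at the rows. Let a bar denote the quotient by the constants. By genericity, $\bar V=\bigoplus_j\bar V_j$ with $\dim\bar V_j=k-1$. Also by genericity, entrywise multiplication $\mathrm{Sym}^2\bar V\to\mathbb R^R/V$ has kernel $\mathcal K=\bigoplus_j\mathrm{Sym}^2\bar V_j$. In particular, $v\otimes v\in\mathcal K$ exactly when $v$ lies in a single $\bar V_j$.

A second array with the same distances gives spaces $\bar V'_i$ of dimension at most $k-1$ that sum to $\bar V$. So this sum is direct and each dimension equals $k-1$. Every $v\in\bar V_i'$ has $v\otimes v\in\mathcal K$, so $\bar V'_i$ is one of the $\bar V_j$. Two rows share a letter at site $j$ exactly when all members of $V_j$ agree on them. This proves the first claim.

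For the second, solve the linear equations for the maps $T:\bar V\to\bar V$ such that $(T\otimes\mathrm{Id})\mathcal K$ consists of symmetric tensors. Testing on $v\otimes v$ shows that these are exactly the maps that are scalar on each $\bar V_j$. Thus the $\bar V_j$ are the common eigenspaces of a rational basis of solutions. The eigenvalues are rational, so this takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemmas~\ref{lem:generic} and~\ref{lem:schur} give $gX_1,\ldots,gX_N$ for an unknown isometry $g$. The vector $gX_{N+i}$ has known inner products with these rows, and its entries sum to $1$ at each site. By genericity this linear system has a unique solution. Solving it for each $i$ identifies the letters at every site.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ks}]
Under these assumptions, \cite[Theorem 1]{MRS11} gives a polynomial-time algorithm that finds the tree from an alignment with $O(\ln N)$ sites. Run it on the output of Theorem~\ref{thm:poly}, with the sites in uniformly random order.
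\end{proof}

\subsection{Relations that preserve recombination}

Write $H$ for entropy, $I$ for mutual information, and $\KL(x\|\mu)$ for the divergence of the law of $x$ from $\mu$. We use three standard facts.
\begin{enumerate}
\item[(a)] Conditioning on $W$ raises $\KL(x\|\mu)$ by $I(x;W)$ on average.
\item[(b)] If $\mu$ is a product measure, the divergences of marginals on disjoint sets sum to at most $\KL(x\|\mu)$. Also $I(x_S;x_{S'}\,|\,x_{S\cap S'})\le\KL(x\|\mu)$.
\item[(c)] Suppose $n$ events are independent under $\mu$, each of probability at least $\eta$. Then the expected number that hold for $x$ is at least $\eta n/2-\KL(x\|\mu)$. This is the variational formula for $\KL$, applied to minus the number that hold.
\end{enumerate}

Let $\Gamma_t\subseteq[k]^\ell\times[k]^\ell$ be an increasing family, indexed by the integers $t$ in a subinterval of $[1,\ell]$. Put
\[
h_t=\frac{t}{4\ln(1+5^k\ell)},\qquad \tau(t)=t\ln^2(e^2\ell/t),
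\]
and note that $\tau$ increases on $(0,\ell]$. We call $\Gamma$ a \emph{Freiman family} if, for every $t$ and any four pairs $(x^p,x'^p)\in\Gamma_t$,
\[
x^1+x^2=x^3+x^4\quad\Longrightarrow\quad|x'^1+x'^2-x'^3-x'^4|\le h_t,
\]
and the same holds with primed and unprimed sequences exchanged. Counting moves shows that random pairs $(x,x'),(y,y')\in\Gamma_t$ then satisfy
\begin{equation}\label{eq:cond}
H(x'|x),\quad H(x|x'),\quad H(x'+y'\,|\,x+y),\quad H(x+y\,|\,x'+y')\ \le\ t/4.
\end{equation}
A random pair $(x,x')\in\Gamma_t$ is \emph{$t$-typical} if $\KL(x\|\mu)\le t$ and $\KL(x'\|\mu')\le t$ for some smooth $\mu,\mu'$.

\begin{proposition}\label{prop}
There is $C_0=C_0(k,\eta)$ with the following property. Every Freiman family has an isometry $g_\Gamma$ such that $\E\,d(g_\Gamma y,y')\le C_0\tau(t)$ for every $t$ and every $t$-typical pair $(y,y')$.
\end{proposition}

We need two lemmas. The first says that if the sites of $x$ are split in two, then after a short hint almost every site of $x'$ depends on only one of the two parts.

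\begin{lemma}\label{lem:hint}
Let $(x,x')$ be $t$-typical and $S\subseteq[\ell]$. There is a random variable $\Theta$, called a \emph{hint} for $S$, and there are disjoint sets $J^+(\Theta),J^-(\Theta)\subseteq[\ell]$, such that each of
\[
I(x,x';\Theta),\qquad \E\big|[\ell]\setminus(J^+\cup J^-)\big|,\qquad H(x'_{J^+}|x_S,\Theta),\qquad H(x'_{J^-}|x_{S^c},\Theta)
\]
is at most $C\tau(t)$.
\end{lemma}
\begin{proof}
We build a grid of recombinants by conditional resampling, as in entropy proofs of Sidorenko-type inequalities \cite{Sze14}. Let $r=2+\lceil(2/\eta)\ln(\ell/t)\rceil$, so that $r^2t\le C\tau(t)$. Write $\phi=x_S$ and $\psi=x_{S^c}$. By (b), $I(\phi;\psi)\le t$. Sample $\psi_0$ with the law of $\psi$. Sample $\phi_1,\ldots,\phi_r$ independently from the law of $\phi$ given $\psi=\psi_0$. Then sample $\psi_1,\ldots,\psi_r$ independently from the law of $\psi_0$ given $\phi_1,\ldots,\phi_r$. Each $x^{pq}=(\phi_p,\psi_q)$ has the law of $x$, and
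\[
H(\phi_1,\ldots,\phi_r,\psi_1,\ldots,\psi_r)\ge r(H(\phi)-t)+r(H(\psi)-rt).
\]
So any two disjoint subcollections of these $2r$ variables have mutual information at most $2r^2t$. Draw the sequences $A^{pq}$ independently from the law of $x'$ given $x=x^{pq}$. Let $\Theta_n=(x^{pq},A^{pq})_{p,q\le n}$. We realize $(x,x')$ as $(x^{rr},A^{rr})$ and take $\Theta=\Theta_{r-1}$. This gives the first bound.

Let $K_n$ be the set of sites at which all $A^{pq}$ with $p,q\le n$ agree. Apply (a) and (c) to $A^{n+1,n+1}$ given $\Theta_n$, with the events $\{A_i^{n+1,n+1}\ne A_i^{11}\}$, $i\in K_n$. This yields
\[
\E|K_{n+1}|\le(1-\eta/2)\E|K_n|+3r^2t.
\]
Hence $\E|K_{r-1}|\le C\tau(t)$.

Call a site \emph{exact} if $A^{pq}+A^{11}=A^{p1}+A^{1q}$ holds there for all $p,q\le r$. All but $r^2h_t$ sites are exact. Define
\begin{align*}
J^+&=\{i:\ A^{p1}_i\ne A^{11}_i\text{ for some }p<r\},\\
J^-&=\{i\notin J^+:\ A^{1q}_i\ne A^{11}_i\text{ for some }q<r\}.
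\end{align*}
An exact site outside $J^+\cup J^-$ lies in $K_{r-1}$, which gives the second bound. At an exact site $i\in J^+$, the letter $A^{11}_i$ must occur on the right of each identity. So $A_i^{1q}=A_i^{11}$ for all $q$, and therefore $x'_i=A^{r1}_i$. The pair $(x_S,\Theta)$ determines $x^{r1}$, and $H(A^{r1}|x^{r1})\le t/4$ by (\ref{eq:cond}). Correcting the inexact sites costs entropy at most $r^2t/4$. This gives the third bound, and the fourth is proved in the same way.
\end{proof}

The second lemma says that few sites of $x'$ can be read off from each of several parts of $x$ that have no site in common.

\begin{lemma}\label{lem:common}
Let $(x,x')$ and $(y,y')$ be independent $t$-typical pairs, and let $u\ge t$. Put $Y=(x,x',y,y')$, $Z=x+y$ and $Z'=x'+y'$. Let $W$ satisfy $I(Y;W|Z)\le u$, and put $\bar W=(Z,Z',W)$. Let $J,S_1,S_2,S_3\subseteq[\ell]$ be functions of $\bar W$ with $S_1\cap S_2\cap S_3=\emptyset$ and
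\[
H(x'_J\,|\,x_{S_n},\bar W)\le u,\qquad n=1,2,3.
\]
Then $\E|\{i\in J:x'_i\ne y'_i\}|\le Cu$. If moreover $J$ is a function of $W$ and $I(Y;W)\le u$, then $\E|J|\le Cu$.
\end{lemma}
\begin{proof}
Under the product of the smooth reference measures for $x$ and $y$, the law of $x$ given $Z$ is a product measure $\mu_Z$. Define $\mu'_{Z'}$ likewise. By the chain rule, (a) and (\ref{eq:cond}), the law of $x$ given $\bar W$ has expected divergence at most $2t+t/4+u\le4u$ from $\mu_Z$. The same holds for $x'$ and $\mu'_{Z'}$.

For any random variable $V$,
\[
H(V|x_{S\cap S'})\le H(V|x_S)+H(V|x_{S'})+I(x_S;x_{S'}|x_{S\cap S'}).
\]
Apply this twice, conditionally on $\bar W$, and use (b). We get $H(x'_J|\bar W)\le11u$. On the other hand, at a site where $Z'$ holds two different letters, $\mu'_{Z'}$ gives each of them probability at most $1/(1+\eta^2)$. Hence
\[
H(x'_J|\bar W)\ge\ln(1+\eta^2)\,\E|\{i\in J:x'_i\ne y'_i\}|-4u.
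\]
This proves the first claim. For the second, apply (a) and (c) to $(x',y')$ given $W$, with the events $\{x'_i\ne y'_i\}$, $i\in J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $t_0$ be the least index that has a typical pair. If there is none, there is nothing to prove. Fix a $t_0$-typical pair $(x,x')$ and its hints, and put $\tau_0=\tau(t_0)$. Several hints for the same pair are always drawn independently given the pair, so their mutual informations with it are subadditive.

\emph{Step 1: the sets $J^\pm$ are nearly deterministic.} Fix $S$ and let $p_i^\pm=\P[i\in J^\pm]$. Let $(y,y',\tilde\Theta)$ be an independent copy of $(x,x',\Theta)$. Put $W=(\Theta,\tilde\Theta)$ and $J=J^+(\Theta)\cap J^-(\tilde\Theta)$. Given $\bar W$, the variables $x'_J$ and $y'_J$ determine each other, and so do $x_{S^c}$ and $y_{S^c}$. Lemma~\ref{lem:common} therefore applies with the sets $S,S^c,S^c$, and gives $\sum_ip_i^+p_i^-\le C\tau_0$. Also $\sum_i(1-p_i^+-p_i^-)\le C\tau_0$, so $\sum_ip_i^+(1-p_i^+)\le C\tau_0$. With $S^*=\{i:p_i^+\ge1/2\}$ we obtain
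\begin{equation}\label{eq:star}
\E|J^+\triangle S^*|+\E|J^-\triangle(S^*)^c|\le C\tau_0.
\end{equation}

\emph{Step 2: the map $S\mapsto S^*$ comes from a map of sites.} Let $S_1\cap S_2\cap S_3=\emptyset$, and draw a hint for each $S_n$ from the same pair $(x,x')$. Apply Lemma~\ref{lem:common} to the intersection of the three sets $J^+$. With (\ref{eq:star}), this gives $|S_1^*\cap S_2^*\cap S_3^*|\le C\tau_0$. Using the sets $J^-$ instead, we find that if $S_1\cup S_2\cup S_3=[\ell]$, then $S_1^*\cup S_2^*\cup S_3^*$ misses at most $C\tau_0$ sites.

We now combine the linearity test of \cite{BLR93} with Kalai's test \cite{Kal02}, as in \cite[Chapter 7]{OD14}. Let $f_i(S)=-1$ if $i\in S^*$, and $f_i(S)=1$ otherwise. Let $S,S'$ be independent uniform subsets of $[\ell]$. Form $(S_1,S_2,S_3)$ by giving each site, independently, one of the six non-constant membership patterns uniformly at random. Put
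\begin{align*}
\epsilon_i={}&\P[f_i(S)=f_i(S^c)]+\P[f_i(S)=f_i(S')=f_i(S\triangle S')=-1]\\
&+\P[f_i(S_1)=f_i(S_2)=f_i(S_3)].
\end{align*}
By the previous paragraph, $\sum_i\epsilon_i\le C\tau_0$. Expand $f_i$ in the characters $(-1)^{|S\cap T|}$ and let $m=\hat f_i(\emptyset)$. The first probability is at least $|m|$. The second equals $\frac18(1-3m+3m^2-\sum_T\hat f_i(T)^3)$. By Parseval's identity, some $T$ therefore has $\hat f_i(T)\ge1-11\epsilon_i$. The third probability equals
\[
\frac34\sum_T\Big(\frac13+\Big(-\frac13\Big)^{|T|}\Big)\hat f_i(T)^2\ \ge\ \frac29\sum_{|T|\ne1}\hat f_i(T)^2.
\]
If $\epsilon_i\le1/50$, the large coefficient must thus belong to a singleton, which we call $\{j(i)\}$. Otherwise choose $j(i)$ arbitrarily. In both cases the events $\{i\in S^*\}$ and $\{j(i)\in S\}$ differ with probability at most $50\epsilon_i$. Hence, for uniform $S$,
\begin{equation}\label{eq:dict}
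\E|S^*\triangle j^{-1}(S)|\le C\tau_0.
\end{equation}

\emph{Step 3: comparison with any typical pair.} Let $(y,y')$ be $t$-typical and independent of $(x,x')$. Since $t\ge t_0$, both pairs are $t$-typical. Let $Q$ be the set of sites where $x$ and $y$ agree. Take $S$ uniform and independent of both pairs, and put $\tilde S=S\triangle Q$. Then $\tilde S$ is also uniform and independent of both pairs. Draw hints $\Theta$ for $S$ and $\tilde\Theta$ for $\tilde S$, both from $(x,x')$. Put $W=(S,\Theta,\tilde\Theta)$ and $J=J^+(\Theta)\cap J^-(\tilde\Theta)$.

The sum $Z$ determines $Q$ and $x_Q$. Therefore
\[
I(Y;W|Z)\le I(Y;\Theta|S)+I(Y;\tilde\Theta|\tilde S)\le C\tau_0,
\]
and $(x_{S^c},\bar W)$ determines $x_{\tilde S^c}$. So the first part of Lemma~\ref{lem:common} applies with the sets $S,S^c,S^c$. By (\ref{eq:star}) and (\ref{eq:dict}), $J$ differs from $j^{-1}(S\setminus\tilde S)=j^{-1}(S\cap Q)$ in at most $C\tau_0$ sites on average. Averaging over $S$ gives
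\begin{equation}\label{eq:delta}
\sum_i\delta_i\le C\tau(t),\qquad\text{where }\ \delta_i=\P[x_{j(i)}=y_{j(i)},\ x'_i\ne y'_i].
\end{equation}

\emph{Step 4: the isometry.} Let $g_i(a)$ be a most likely value of $x'_i$ given $x_{j(i)}=a$. By independence,
\begin{equation}\label{eq:letters}
\delta_i\ge\frac1k\sum_{a\in[k]}\P[x_{j(i)}=a]\;\P[y_{j(i)}=a,\ y'_i\ne g_i(a)].
\end{equation}
When $(y,y')$ is a copy of $(x,x')$, the right side is at least $e_i^2/k^2$, where $e_i=\P[x'_i\ne g_i(x_{j(i)})]$. Call $i$ \emph{good} if $e_i\le\eta^2/8$ and $x'_i$ takes each value with probability at least $\eta/2$. By (\ref{eq:delta}), (b) and Pinsker's inequality, all but $C\tau_0$ sites are good. For good $i$, the variable $g_i(x_{j(i)})$ takes each value with probability at least $\eta/4$. So $g_i$ is a permutation, and $\P[x_{j(i)}=a]\ge\eta/4$ for all $a$.

If two good sites $i\ne i'$ have $j(i)=j(i')$, then some value of $(x'_i,x'_{i'})$ has probability at most $\eta^2/4$, against at least $\eta^2$ under a smooth measure. By (b) and Pinsker's inequality, a maximal disjoint collection of such pairs has size at most $Ct_0$. Remove it. On the remaining good sites $j$ is injective, so $x\mapsto(g_i(x_{j(i)}))_i$ extends to an isometry $g_\Gamma$. For any $t$-typical $(y,y')$, (\ref{eq:letters}) gives $\P[y'_i\ne(g_\Gamma y)_i]\le4k\delta_i/\eta$ at these sites. Now sum using (\ref{eq:delta}).
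\end{proof}

Fix a choice of $g_\Gamma$ for each Freiman family, and let
\[
\Gamma_t^\times=\{(x,x')\in\Gamma_t:\ d(g_\Gamma x,x')>C_0\tau(t)\}.
\]

\begin{lemma}\label{lem:weight}
For all smooth $\mu,\mu'$, we have $\sum_{(x,x')\in\Gamma_t^\times}\sqrt{\mu(x)\mu'(x')}\le e^{-t/4}$.
\end{lemma}
\begin{proof}
Suppose the sum $\Xi$ exceeds $e^{-t/4}$. Draw $(x,x')\in\Gamma_t^\times$ with probability proportional to its term. By (\ref{eq:cond}),
\[
\KL(x\|\mu)+\KL(x'\|\mu')=H(x'|x)+H(x|x')-2\ln\Xi\le t.
\]
So the pair is $t$-typical, which contradicts Proposition~\ref{prop}.
\end{proof}

\subsection{Typical alignments}

In this subsection and the next, $\alpha=\varepsilon/30$, $N$ is large, and $\ell\le cN\ln N$ with $c\le\alpha$. A \emph{scale} is a number $s=\ell2^{-n}\ge N^{2\alpha}$, where $n\ge0$ is an integer. For each scale put
\[
m(s)=\left\lceil\frac{C_1s\ln(e\ell/s)}{\ln N}\right\rceil,
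\]
and fix $\lfloor N/m(s)\rfloor$ disjoint \emph{blocks} of $m(s)$ rows. The constants $C_1$ and $\gamma\le1/20$ are chosen in the next lemma. We then take $c$ small enough that $m(s)\le\gamma N/4$. Call $X$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every set of at least $(1-\gamma)N$ rows is generic on every set of at most $N^{1/4}$ sites.
\item[(R2)] For every scale $s$ and every move $v$ with $N^\alpha\le|v|\le4s$, at least three quarters of the rows in each block of that scale satisfy $\langle v,X_a\rangle^2\ge|v|N^{-\alpha}$.
\item[(R3)] Let $h=\lceil N^{3\alpha}\ln^2N\rceil$. Take distinct rows $a_1,\ldots,a_h$ and sequences $y^1,\ldots,y^h$ with $d(y^p,X_{a_p})\le N^{3\alpha}$. Suppose each move $X_{a_p}-y^p$ is nonzero at a site $j_p$ where the earlier ones vanish. Then fewer than $N/2$ rows $b$ admit a sequence $y$ with $d(y,X_b)\le N^{3\alpha}$ and $d(y,y^p)=d(X_b,X_{a_p})$ for all $p$.
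\end{enumerate}

\begin{lemma}\label{lem:regular}
For $C_1$ large and $\gamma$ small, $X$ is regular with probability at least $1-\frac12e^{-N^\alpha}$ under every model.
\end{lemma}
\begin{proof}
For small $\gamma$, Lemma~\ref{lem:generic} and a union bound show that (R1) fails with probability $e^{-\Omega(N)}$.

For (R2) we use the Kolmogorov-Rogozin inequality \cite{Rog61}: a sum of $w$ independent integer variables, each with atoms at most $1-\eta$, has atoms at most $C/\sqrt w$. So, given any other rows, a row violates the inequality in (R2) with probability at most $CN^{-\alpha/2}$. A quarter of a block does so with probability at most $N^{-\alpha m(s)/10}$. There are at most $\exp(Cs\ln(e\ell/s))$ moves with $|v|\le4s$. For $C_1$ large, each block therefore fails with probability at most $e^{-s}\le e^{-N^{2\alpha}}$.

For (R3), fix the $a_p$, condition on their rows, and fix the $y^p$. There are $e^{o(N)}$ choices. The equations for row $b$ read
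\[
\langle X_{a_p}-y^p,X_b\rangle=\langle y^p,y-X_b\rangle,\qquad p=1,\ldots,h.
\]
The vector of right sides lies in a fixed set of size at most $(1+5^k\ell)^{N^{3\alpha}}$. Reveal the sites $j_1,\ldots,j_h$ of $X_b$ last, in this order. This shows that the vector of left sides takes any given value with probability at most $(1-\eta)^h$. So each new row admits a $y$ with conditional probability at most $1/N$. At least $N/3$ of them do so with probability at most $2^NN^{-N/3}$.
\end{proof}

The next lemma improves an isometry that roughly matches two alignments. Given $X$ and $X'$, write $\sigma=2\|D(X)-D(X')\|^2/N^2$.

\begin{lemma}\label{lem:improve}
There is a set $\G$ of regular alignments, of probability at least $1-e^{-N^\alpha}$ under every model, with the following property. Let $X,X'\in\G$, let $s'\le s$ be scales, and let $g$ be an isometry with $d(gX_a,X'_a)\le s'$ for all but at most $N/20$ rows. Then there are an isometry $\tilde g$ and a set $B$ of at most $m(s)$ rows, each satisfying this inequality, such that for every integer $t\in[N^{2\alpha},\ell]$,
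\begin{multline}\label{eq:improve}
\big|\{b\in[N]\setminus B:\ d(gX_b,X'_b)\le s,\ \ d(\tilde gX_b,X'_b)>C_0\tau(t)\}\big|\\
\le\frac Ct\Big(m(s)\,s'\ln(e\ell/s')+N^{1+2\alpha}(1+\sigma)\Big).
\end{multline}
\end{lemma}
\begin{proof}
\emph{Construction of $\G$.} We first discretize the models on a grid of mesh $N^{-4}$. On leaf edges, choose one admissible matrix in each grid cell that contains one. Elsewhere, round the probabilities up and renormalize. Each parameter is then at least $1-N^{-3}$ times its original value. A tree has at most $2N$ vertices, so we obtain a set $\mathcal P$ of $e^{O(N\ln N)}$ models. The law of $X$ under any model is pointwise at most twice its law under some member of $\mathcal P$.

Given $g$, $s$, a set of rows $B$, and arrays $Y,Y'$ that include these rows, define for integers $t\in[N^{2\alpha},\ell]$
\begin{equation}\label{eq:gamma}
\Gamma_t=\Big\{(x,x'):\ d(gx,x')\le s,\ \ \sum_{a\in B}\big(d(x,Y_a)-d(x',Y'_a)\big)^2\le m(s)\,tN^{-2\alpha}\Big\}.
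\end{equation}
Consider all tuples $(g,s,s',t,B,A)$ in which $A,B\subseteq[N]$ are disjoint, $|B|\le m(s)$, and
\begin{equation}\label{eq:size}
t|A|\ge C_2\big(m(s)\,s'\ln(e\ell/s')+N\ln^2N\big).
\end{equation}
There are $e^{O(N\ln^2N)}$ of them. A pair of arrays $(Y,Y')$ with row set $A\cup B$ is \emph{bad} for the tuple if three conditions hold: $d(gY_a,Y'_a)\le s'$ for $a\in B$; the family (\ref{eq:gamma}) is Freiman; and $(Y_b,Y'_b)\in\Gamma_t^\times$ for $b\in A$. For $P,P'\in\mathcal P$,
\begin{equation}\label{eq:bad}
\sum_{(Y,Y')\text{ bad}}\sqrt{P(Y)P'(Y')}\ \le\ (ek\ell/s')^{s'm(s)}\,e^{-t|A|/4}.
\end{equation}
Indeed, factor $P$ and $P'$ into conditional laws of rows, with the rows of $B$ first. Summing over the rows of $A$, from last to first, gives a factor $e^{-t/4}$ each by Lemma~\ref{lem:weight}. For the rows of $B$, use $\sqrt{pp'}\le(p+p')/2$ and the volume of a Hamming ball.

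Let $P^*(Y)=\max_{P\in\mathcal P}P(Y)$. In each bad pair, declare \emph{forbidden} a member with the smaller value of $P^*$. This value is at most $\sum_{P,P'}\sqrt{P(Y)P'(Y')}$. For $C_2$ large, (\ref{eq:size}) and (\ref{eq:bad}) show that under any model $X$ contains a forbidden array with probability at most $e^{-N}$. Let $\G$ consist of the regular alignments that contain none.

\emph{The property.} Write $m=m(s)$. There are at least $N/(2m)$ blocks of scale $s$. At most $N/(5m)$ of them contain more than $m/4$ rows with $d(gX_a,X'_a)>s'$. At most $N/(5m)$ of them violate
\begin{equation}\label{eq:energy}
\sum_{a\in\text{block}}\ \sum_{b\in[N]}\big(d(X_a,X_b)-d(X'_a,X'_b)\big)^2\le5mN\sigma.
\end{equation}
Choose a block with neither defect. Let $B$ be the set of its rows with $d(gX_a,X'_a)\le s'$, and define $\Gamma$ by (\ref{eq:gamma}) from $X$ and $X'$.

We claim that $\Gamma$ is Freiman. Take four pairs in $\Gamma_t$ with $x^1+x^2=x^3+x^4$, and let $v=x'^1+x'^2-x'^3-x'^4$. Isometries preserve recombination, so $|v|\le4s$. Since $d(x,y)=\ell-\langle x,y\rangle$,
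\[
\sum_{a\in B}\langle v,X'_a\rangle^2\le16\,m\,tN^{-2\alpha}.
\]
If $|v|\ge N^\alpha$, the left side is at least $(m/2)|v|N^{-\alpha}$ by (R2). As $t\ge N^{2\alpha}$, we get $|v|\le32tN^{-\alpha}\le h_t$ in every case. The reverse implication is proved in the same way.

Set $\tilde g=g_\Gamma$. By (\ref{eq:energy}), at most $5N^{1+2\alpha}\sigma/t$ of the rows counted in (\ref{eq:improve}) have $(X_b,X'_b)\notin\Gamma_t$. The others form a set $A$ that must violate (\ref{eq:size}), since otherwise $X$ or $X'$ would contain a forbidden array.
\end{proof}

\subsection{Stable inversion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X,X'\in\G$ and put $s_*=N^{3\alpha}\max(\sigma,1)$. We first find an isometry $g$ and a set $R\subseteq[N]$ such that
\begin{equation}\label{eq:close}
|R|\ge(1-\gamma/4)N\qquad\text{and}\qquad d(gX_a,X'_a)\le s_*\ \text{ for all }a\in R.
\end{equation}
Let $s_n=\ell2^{-n}$. At stage $n$ we have an isometry that matches all surviving rows to within $s_n$. At stage $0$ all rows survive and any isometry will do. If $s_n>s_*$, apply Lemma~\ref{lem:improve} with $s=s'=s_n$ and $t=\lfloor c_1s_n/(n+1)^2\rfloor\ge N^{2\alpha}$. Here $\tau(t)\le Cc_1\ln^2(e/c_1)\,s_n$, so we can fix $c_1=c_1(k,\eta)$ with $C_0\tau(t)\le s_{n+1}$. Pass to $\tilde g$, and discard $B$ and the rows counted in (\ref{eq:improve}). The number of rows discarded is at most
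\[
C(n+1)^3m(s_n)+C(n+1)^2N^{1-\alpha}\ \le\ Cc\,(n+1)^42^{-n}N+C(n+1)^2N^{1-\alpha}.
\]
There are $O(\ln N)$ stages, so the total is at most $CcN+o(N)$. This is below $\gamma N/4$ for small $c$, and in particular the lemma applies at every stage. Stopping at the first $n$ with $s_n\le s_*$ gives (\ref{eq:close}). There are now two cases.

\begin{enumerate}
\item Suppose $\sigma\ge N^{-16\alpha}$. We show that
\begin{equation}\label{eq:case1}
\dist(X,X')\le CNs_*\ln^4N.
\end{equation}
This is trivial if $\ell\le s_*$. Otherwise the final $s_n$ is a scale, and we apply Lemma~\ref{lem:improve} once more, with $s'=s_n$ and $s=\ell$. For every $u\in[\ell]$, at most $CNs_*(\ln^3N)/u$ rows outside $B$ have $d(\tilde gX_b,X'_b)>u$. This is clear for $u\le s_*$, and otherwise it follows from (\ref{eq:improve}) with $t=\lfloor u/(C\ln^2N)\rfloor$. Summing over $u$ gives
\[
\sum_{b\in[N]\setminus B}d(\tilde gX_b,X'_b)\le CNs_*\ln^4N.
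\]
To handle $B$, let $w$ be the number of sites $i$ at which the functions $x\mapsto(gx)_i$ and $x\mapsto(\tilde gx)_i$ are different. The indicator that their values differ depends on at most two sites. By (R1) it equals $1$ on at least $\gamma N/2$ rows of $R\setminus B$. Hence
\[
w\gamma N/2\le\sum_{b\in R\setminus B}d(gX_b,\tilde gX_b)\le CNs_*\ln^4N.
\]
Each $a\in B$ has $d(\tilde gX_a,X'_a)\le s_*+w$, and the constant rows contribute at most $k\ell$. This proves (\ref{eq:case1}). Since $s_*\le N^{19\alpha}\sigma$, we conclude that
\[
\|D(X)-D(X')\|^2=N^2\sigma/2\ge N^{1-21\alpha}\dist(X,X').
\]

\item Suppose $\sigma<N^{-16\alpha}$, so that $s_*=N^{3\alpha}$. Put $Y_a=g^{-1}X'_a$ for $a\in[N+k]$. Say that rows $a,b$ \emph{conflict} if $d(X_a,X_b)\ne d(Y_a,Y_b)$. Distances are integers, so at most $N^{2-16\alpha}$ ordered pairs conflict. Remove from $R$ the $o(N)$ rows that have more than $N^{1-8\alpha}$ conflicts. Let $J$ be the set of sites at which $X_a$ and $Y_a$ differ for some $a\in R$.

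If $|J|>hs_*$, we can greedily choose $a_1,\ldots,a_h\in R$ as in (R3), with $y^p=Y_{a_p}$. All but $hN^{1-8\alpha}=o(N)$ rows $b\in R$ conflict with none of them. Taking $y=Y_b$ contradicts (R3). Hence $|J|\le N^{7\alpha}$.

For $a\in R$, let $z_a\in\mathbb R^{2k|J|}$ be the restriction of $(X_a,Y_a)$ to $J$. For $a,b\in R$, the difference $d(X_a,X_b)-d(Y_a,Y_b)$ is a fixed bilinear form in $z_a$ and $z_b$. Choose at most $2k|J|$ rows of $R$ whose vectors span all the $z_a$. Remove the $o(N)$ rows that conflict with one of them. The remaining set $R'$ contains no conflict, and $|R'|\ge(1-\gamma/2)N$. By (R1) and Lemma~\ref{lem:schur}, after applying to $Y$ an isometry that acts only on $J$, we have $Y_a=X_a$ for all $a\in R'$.

Finally, let $b\in[N+k]\setminus R'$ and $v=X_b-Y_b$. Then
\[
\sum_{a\in R'}\big(d(X_a,X_b)-d(Y_a,Y_b)\big)^2=\sum_{a\in R'}\langle v,X_a\rangle^2\ge\frac\gamma2N^{1-2\alpha}|v|.
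\]
The inequality follows from (R1) if $|v|\le N^{2\alpha}$, and from (R2) at scale $\ell$ otherwise. Summing over $b$ gives
\[
\|D(X)-D(X')\|^2\ge(\gamma/2)N^{1-2\alpha}\dist(X,X').
\]
\end{enumerate}
Since $\varepsilon=30\alpha$, both cases give the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Fix $X\in\G$. If $\dist(X,X')=n\ge1$, then $D(X')$ is the distance matrix of an array obtained by changing $n$ letters in the $N+k$ rows of $X$. So $D(X')$ takes at most $N^{3n}$ values. For $X'\in\G$, such a value fits the data at least as well as $D(X)$ with probability at most
\[
\exp\big(-\|D(X)-D(X')\|^2/(8\Delta^2)\big)\le\exp(-nN^\varepsilon/8).
\]
The sum over all these values and all $n$ is at most $e^{-N^c}$. To simulate a procedure, run it on the fitted alignment with the sites in uniformly random order.
\end{proof}

\subsection{Many sites}

When $\ell/(N\ln N)\to\infty$, the tables that involve a given leaf carry only $o(\ell)$ bits about its sequence. The next lemma shows that so few bits say almost nothing about the distance to an independent sequence. Its proof is a local version of the second-moment argument for random projections \cite{DF84}.

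\begin{lemma}\label{lem:local}
Let $x,y$ be independent and uniform in $\{1,2\}^n$. Let $\varphi(x)$ take $e^{o(n)}$ values and determine the number of $1$'s in $x$. Then $(\varphi(x),y)$ determines the parity of $d(x,y)$. The law of $d(x,y)$ given $(\varphi(x),y)$ is within $o(1)$, in expected total variation, of $\mathrm{Bin}(n,1/2)$ conditioned on that parity.
\end{lemma}
\begin{proof}
Choose $\delta\to0$ with $\delta n\ge\ln n$, slowly enough that the fibres of $\varphi$ of measure less than $e^{-\delta n}$ have total measure $o(1)$. Fix any other fibre, and let $x,\tilde x$ be independent and uniform in it. Let $p_y$ be the law of $d(x,y)$ given $y$, and let $q_y$ be the conditioned binomial law. If $\beta$ is the unconditioned binomial law, then
\[
\E\langle p_y,q_y\rangle=\E\|q_y\|^2=2\|\beta\|^2\sim2/\sqrt{\pi n}.
\]
The distance $r=d(x,\tilde x)$ is even. By Hoeffding's inequality, $|r-n/2|\le\sqrt\delta\,n$ except with probability $2e^{-\delta n}$. Hence
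\[
\E\|p_y\|^2=\P[d(x,y)=d(\tilde x,y)]=\E\Big[\binom r{r/2}2^{-r}\Big]\sim2/\sqrt{\pi n}.
\]
So $\E\|p_y-q_y\|^2=o(n^{-1/2})$. Apply Cauchy-Schwarz on a window of $O(\sqrt n)$ values that carries almost all the mass of $q_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Suppress the root, and take leaves $a,b$ with a common neighbour $p$ at the end of a longest path. The third neighbour $v$ of $p$ is within two edges of some leaf $a'\ne a,b$. Reroot the tree at $p$, which does not change a symmetric model. Let $\nu=(1,-1,0,\ldots,0)$.

\emph{The second model.} On each of the three edges $e$ at $p$, the first two rows of $M^e$ have the form $\bar m_e\pm\theta_e\nu/2$. For $\lambda$ near $1$, replace the coefficients $+1$ and $-1$ by $\lambda$ and $-1/\lambda$. Split the root mass $2/k$ of these two states in the ratio $1:\lambda^2$. The resulting random coefficient still has mean $0$ and variance $1$, but its third moment is now $\lambda-1/\lambda$. So the law of $(\xi_a,\xi_b,\xi_v)$ changes by a multiple of $\nu^{\otimes3}$. All other edges are left as they are.

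Let $q=((1-\theta_+)/k)^3$. Both models can be generated as follows. With probability $q$ a site is \emph{free}. At a site that is not free, $(\xi_a,\xi_b,\xi_v)$ has the same law in both models. At a free site it is uniform on $\{1,2\}^3$ in the first model. In the second it has density $1+\kappa\,\nu_{\xi_a}\nu_{\xi_b}\nu_{\xi_v}$ with respect to this uniform law. Choose $\lambda$ so that $\kappa=K/\sqrt\ell$, with $K$ fixed for now.

\emph{The alignment separates the models.} The bounded statistic $\nu_{\xi_a}\nu_{\xi_b}\nu_{\xi_{a'}}$ has mean $0$ in the first model, and mean at least $\kappa/C$ in the second. By Chebyshev's inequality, the two laws of $X$ are at total variation distance at least $1-C/K^2$.

\emph{The tables do not.} Reveal which sites are free, the sequences at $v$ and at all leaves other than $a,b$, and the letters of $a,b$ at the sites that are not free. This information has the same law in both models, and we condition on it. With probability tending to $1$, the numbers $n_\pm$ of free sites with $\nu_{\xi_v}=\pm1$ are both $(1+o(1))q\ell/2$.

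Let $x^\pm$ and $y^\pm$ be the restrictions of $X_a$ and $X_b$ to these two sets of sites, and put $T_\pm=d(x^\pm,y^\pm)$. Let $\varphi_\pm(x^\pm)$ list the tables of $x^\pm$ against all leaves other than $a,b$ on the same sites. It takes at most $(\ell+1)^{k^2N}=e^{o(\ell)}$ values. Put $U=(\varphi_+(x^+),\varphi_-(x^-),y^+,y^-)$. Then $F(X)$ is a function of the revealed information and of $O=(U,T_++T_-)$.

Let $\P$ denote the first model, under which $x^\pm,y^\pm$ are independent and uniform. The likelihood ratio of the second model is
\[
\Lambda=(1+\kappa)^{n_+-T_++T_-}(1-\kappa)^{n_--T_-+T_+},\qquad \E\Lambda^2\le e^{K^2}.
\]
Define $\P^*$ by keeping the law of $U$ and, given $U$, drawing $T_+$ and $T_-$ independently from the binomial laws conditioned on the parities that $U$ dictates. These parities are uniform and independent, so $(T_+,T_-)$ has the same law under $\P$ and $\P^*$. By Lemma~\ref{lem:local}, the two laws of $(U,T_+,T_-)$ are at total variation distance $o(1)$. By Cauchy-Schwarz, uniformly over events $\mathcal E$ that depend on $O$,
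\[
\E[(\Lambda-1)\mathbf 1_{\mathcal E}]=\E^*[(\Lambda-1)\mathbf 1_{\mathcal E}]+o(1).
\]
Under $\P^*$, condition on $U$ and on a value of $T_++T_-$ within $O(\sqrt\ell)$ of its mean. Since $n_+\sim n_-$, the local limit theorem for binomials shows that $\ln\Lambda$ converges in law to $\mathcal N(-qK^2/2,qK^2)$. By Fatou's lemma, $\E^*[\Lambda|O]\ge1-o(1)$ in probability. This variable has mean $1$, so it tends to $1$ in $L^1$. Hence the displayed quantity is $o(1)$, and the two laws of $F(X)$ are at total variation distance $o(1)$.

This holds for every fixed $K$. Letting $K\to\infty$ slowly enough completes the proof.
\end{proof}

\begin{thebibliography}{CSTZ21}

\bibitem[AN14]{AN14} S.~Aaronson and H.~Nguyen. Near invariance of the hypercube. arXiv:1409.7447, 2014.

\bibitem[BLR93]{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. {\em J. Comput. System Sci.}, 47:549--595, 1993.

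\bibitem[Cha96]{Cha96} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. {\em Math. Biosci.}, 137:51--73, 1996.

\bibitem[CSTZ21]{CSTZ21} S.~Chen, Z.~Song, R.~Tao, and R.~Zhang. Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570, 2021.

\bibitem[DF84]{DF84} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. {\em Ann. Statist.}, 12:793--815, 1984.

\bibitem[ER63]{ER63} P.~Erd\H os and A.~R\'enyi. On two problems of information theory. {\em Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8:229--243, 1963.

\bibitem[Fel04]{Fel04} J.~Felsenstein. {\em Inferring Phylogenies}. Sinauer, 2004.

\bibitem[Kal02]{Kal02} G.~Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. {\em Adv. in Appl. Math.}, 29:412--426, 2002.

\bibitem[KT19]{KT19} R.~Kueng and J.~A. Tropp. Binary component decomposition. Part I: the positive-semidefinite case. arXiv:1907.13603, 2019.

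\bibitem[KZZ03]{KZZ03} V.~King, L.~Zhang, and Y.~Zhou. On the complexity of distance-based evolutionary tree reconstruction. In {\em SODA}, pages 444--453, 2003.

\bibitem[LP96]{LP96} M.~Laurent and S.~Poljak. On the facial structure of the set of correlation matrices. {\em SIAM J. Matrix Anal. Appl.}, 17:530--547, 1996.

\bibitem[Luh26]{Luh26} K.~Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.

\bibitem[MRS11]{MRS11} E.~Mossel, S.~Roch, and A.~Sly. On the inference of large phylogenies with long branches: how long is too long? {\em Bull. Math. Biol.}, 73:1627--1644, 2011. arXiv:1001.3480.

\bibitem[O'D14]{OD14} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PR11]{PR11} Y.~Peres and S.~Roch. Reconstruction on trees: exponential moment bounds for linear estimators. {\em Electron. Commun. Probab.}, 16:251--261, 2011. arXiv:0908.2056.

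\bibitem[Roc09]{Roc09} S.~Roch. Sequence-length requirement of distance-based phylogeny reconstruction: breaking the polynomial barrier. arXiv:0908.2061, 2009.

\bibitem[Roc10]{Roc10} S.~Roch. Toward extracting all phylogenetic information from matrices of evolutionary distances. {\em Science}, 327:1376--1379, 2010. See also arXiv:1108.5781.

\bibitem[Rog61]{Rog61} B.~A. Rogozin. An estimate for concentration functions. {\em Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem[SHP88]{SHP88} M.~A. Steel, M.~D. Hendy, and D.~Penny. Loss of information in genetic distances. {\em Nature}, 336:118, 1988.

\bibitem[Ste09]{Ste09} M.~Steel. A basic limitation on inferring phylogenies by pairwise sequence comparisons. {\em J. Theoret. Biol.}, 256:467--472, 2009.

\bibitem[Sze14]{Sze14} B.~Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

\end{thebibliography}

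\end{document}
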